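\documentclass[manuscript,screen,nonacm]{acmart}

\usepackage{enumitem}
\usepackage{amsmath,amsthm}
\usepackage{mathtools}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\newcommand{\OPT}{\mathrm{OPT}}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Analysis of Maximum Coordinate Rounding for Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Choosing a diverse and informative batch of queries can be posed as finding the mode of a determinantal point process (DPP) over sets of size $k$. Maximum coordinate rounding builds such a batch by repeatedly solving a convex relaxation and keeping the item of largest weight. B\i y\i k, Anari and Sadigh show that it is an $e^k$-approximation, using first-order optimality conditions, Euler's identity and a rescaling argument. In this paper, we give a simpler proof. We exhibit a potential that starts within a factor $e^k$ of the optimum, ends at the value of the output, and never decreases. The only estimate needed is $1+x\leq e^x$. A variant of the argument shows that the guarantee persists when each relaxation is solved only to additive error $1/(2K)$, where $K$ is the number of items.
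\end{abstract}

\maketitle

\section{Introduction}

A learner that asks a person several questions at once should make each question informative and keep the questions different from one another. Determinantal point processes (DPPs) express both goals through one determinant \cite{kulesza2012}, so the most probable set of $k$ items, the \emph{mode}, is a natural batch. Computing it is NP-hard \cite{ko1995}, and so is approximating it within a factor $2^{ck}$ for some constant $c>0$ \cite{civril2013}.

In their work on learning reward functions from preferences, B\i y\i k, Anari and Sadigh \cite[Theorem~1]{biyik2024} prove that an algorithm called \emph{maximum coordinate rounding} approximates the mode within a factor $e^k$. The algorithm and its analysis first appeared in their preprint with Wang \cite{biyik2019}. Each iteration maximizes a polynomial over a simplex, selects one item, and moves to a smaller simplex. The work in the proof lies in comparing these two optimization problems: one must extract information about the gradient at the first maximizer, and then carry that point over to the second simplex.

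Our idea is to replace the simplex constraint by an exponential penalty in the analysis. The points computed by the algorithm remain maximizers, but now every nonnegative vector is feasible. We can therefore compare consecutive problems just by erasing the selected coordinate.

The paper makes two contributions:
\begin{enumerate}
\item Proving the $e^k$ guarantee, for the same algorithm and in the same generality, by a short argument that uses no derivatives or multipliers (Theorem~\ref{thm:main}).
\item Extending the guarantee to inexact solutions of the relaxation (Theorem~\ref{thm:inexact}).
\end{enumerate}

We first review earlier work and state the problem. Section~\ref{sec:main} contains the algorithm and the complete proof of the main theorem. Section~\ref{sec:inexact} gives the extension, and Section~\ref{sec:discussion} discusses what is left unaddressed.

\section{Related Work}

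\noindent\textbf{Approximating the Mode of a DPP.} Nikolov \cite{nikolov2015} obtained the first $e^{k+o(k)}$-approximation. He solves one convex relaxation, draws $k$ independent samples from its solution, and derandomizes by conditional expectations. Maximum coordinate rounding \cite{biyik2019,biyik2024} selects items without looking at conditional expectations, so it needs its own analysis. The proof in those two papers is the closest work to ours, and the only earlier analysis of this algorithm that we know. We keep its plan of following the optimum of the relaxation from one iteration to the next.

\noindent\textbf{Matroid Constraints.} Bansal, Li, Singh and Xu \cite{bansal2026} and Laddha \cite{laddha2026} recently gave simply exponential approximations for determinant maximization under any matroid constraint. The former also round along a penalized objective that never decreases, with an entropic penalty and a curvature argument. Both papers treat a more general problem, with different algorithms and larger constants in the exponent.

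\noindent\textbf{Extrema of Polynomials.} The maximum of a homogeneous multilinear polynomial over a simplex is a weighted hypergraph Lagrangian, and the first-order identity behind the original proof is familiar in that setting \cite{frankl1984}. Following a normalized extremum of a polynomial while its variables are removed one by one is the scheme of Gurvits's capacity argument \cite{gurvits2008}. Our normalization comes from the standard device of Poissonization, applied to the independent sampling of \cite{nikolov2015}.

\section{Problem Statement}

\textbf{The Mode of a DPP.} Let $\mathcal{X}$ be a set of $K$ items, let $L$ be a positive semidefinite matrix indexed by $\mathcal{X}$, and let $1\leq k\leq\operatorname{rank}L$. The $k$-DPP with kernel $L$ is the random $k$-element set $X\subseteq\mathcal{X}$ with $P(X=A)\propto\det L_A$, where $L_A$ is the principal submatrix on $A$. The rank condition says exactly that this distribution exists, that is,
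\begin{align*}
\OPT:=\max_{\abs{A}=k}\det L_A>0\:.
\end{align*}
A $k$-element set $A$ is a \emph{$c$-approximation of the mode} if $\det L_A\geq\OPT/c$.

\textbf{Conditioning.} Suppose that a set $B$ has been selected and $r=k-\abs{B}\geq0$ items remain to be chosen. For nonnegative vectors $v$ indexed by $\mathcal{X}\setminus B$, define
\begin{align*}
g_B(v):=\sum_{S\subseteq\mathcal{X}\setminus B,\ \abs{S}=r}\det(L_{B\cup S})\prod_{j\in S}v_j\:.
\end{align*}
Given $B\subseteq X$, the probability that $X\setminus B=S$ is proportional to $\det L_{B\cup S}$. So, up to a positive constant factor, $g_B$ is the generating polynomial of the conditioned DPP. It is homogeneous of degree $r$, and for $r=0$ it is the constant $\det L_B$.

For $r\geq1$ and $i\notin B$, write $B+i$ for $B\cup\{i\}$, and write $v=(u,t)$, where $t=v_i$ and $u$ lists the other coordinates. Separating the sets $S$ that omit $i$ from those that contain it gives
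\begin{align}
g_B(u,t)=g_B(u,0)+t\,g_{B+i}(u)\:.
\label{eq:split}
\end{align}

\section{Maximum Coordinate Rounding}\label{sec:main}

\subsection{The Algorithm and Its Guarantee}

The algorithm of \cite{biyik2019,biyik2024} starts with $B=\emptyset$ and performs two steps for each $r=k,k-1,\dots,1$:
\begin{enumerate}[nosep]
\item Compute a maximizer $v^*$ of $g_B$ (equivalently, of $\log g_B$) over $\{v\geq0:\norm{v}_1=r\}$.
\item Choose an index $i$ at which $v_i^*$ is largest, and replace $B$ by $B+i$.
\end{enumerate}
It outputs the final set. Ties in either step may be broken arbitrarily.

\begin{theorem}[\cite{biyik2019,biyik2024}]\label{thm:main}
The output $A$ of maximum coordinate rounding satisfies $\det L_A\geq e^{-k}\,\OPT$.
\end{theorem}
\begin{proof}
We show that no iteration decreases the potential
\begin{align*}
\Psi(B):=\sup_{v\geq0}\ e^{-\norm{v}_1}g_B(v)\:.
\end{align*}
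The vector $v^*$ of step~1 attains this supremum. Indeed, if $\norm{v}_1=s$, then homogeneity and $s/r\leq e^{s/r-1}$ give $g_B(v)\leq(s/r)^r g_B(v^*)\leq e^{s-r}g_B(v^*)$.

Write $v^*=(u,t)$, where $t=v_i^*>0$ is the selected coordinate. By Eqn.~\eqref{eq:split},
\begin{align}
(1+t)\,\Psi(B)\ \leq\ e^t\,\Psi(B)\ =\ e^{-\norm{u}_1}\bigl(g_B(u,0)+t\,g_{B+i}(u)\bigr)\ \leq\ \Psi(B)+t\,\Psi(B+i)\:.
\label{eq:key}
\end{align}
Hence $\Psi(B)\leq\Psi(B+i)$. Since $g_A$ is the constant $\det L_A$, and $g_\emptyset$ equals $\OPT$ at the indicator vector of a mode,
\[
\det L_A=\Psi(A)\geq\Psi(\emptyset)\geq e^{-k}\,\OPT\:.\qedhere
\]
\end{proof}

In particular $\Psi(B)>0$ throughout, so every event $B\subseteq X$ on which the algorithm conditions has positive probability.

\subsection{Comparison to the Original Proof}

The proof in \cite{biyik2024} has four stages. It uses the first-order optimality conditions, with complementary slackness, to show that the selected coordinate has the largest partial derivative. It bounds that derivative from below by Euler's identity and H\"older's inequality. It rescales the other coordinates into a feasible point of the next relaxation. Finally, it bounds the loss from rescaling by a factor $e$ per iteration.

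Eqn.~\eqref{eq:key} takes the place of all four. We compare the maximizer $(u,t)$ with the single point $(u,0)$, so no gradient appears and maximizers on the boundary need no special care. The vector $u$ is admissible for $\Psi(B+i)$ as it stands, so there are no losses to accumulate. The factor $e^{-k}$ enters once, as the penalty on an indicator vector.

The potential also explains why the algorithm works. Draw each item $j\notin B$ an independent $\mathrm{Poisson}(v_j)$ number of times. Collect $\det L_{B\cup S}$ if the draws form an $r$-element set $S$ without repetitions, and nothing otherwise. The expected payoff is $e^{-\norm{v}_1}g_B(v)$, so $\Psi(B)$ is the value of the best such random completion of $B$. Conditioning on never drawing $i$ gives another completion of the same kind, which cannot beat the best one. Therefore, if the best completion sometimes draws $i$, then committing to $i$ cannot hurt.

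\section{Rounding with an Inexact Solver}\label{sec:inexact}

A numerical method solves step~1 only approximately. We say that it has \emph{error at most $\delta$} if it returns a vector $v\geq0$ with $\norm{v}_1=r$ and $g_B(v)\geq e^{-\delta}g_B(v^*)$. This is additive error $\delta$ in $\log g_B$. Step~2 is then applied to $v$.

Theorem~\ref{thm:main} used only that the selected coordinate is positive. With errors its size matters, which gives a reason to select the largest one. We repeat the argument with $e^{\norm{v}_1}$ replaced by its Taylor term $\norm{v}_1^r/r!$. This improves the constant enough to absorb the errors.

\begin{theorem}\label{thm:inexact}
If step~1 is always solved with error at most $\delta$, where $0\leq\delta<1/K$, then the output $A$ satisfies
\begin{align}
\det L_A\ \geq\ \OPT\cdot\frac{k!}{k^k}\prod_{r=1}^k\left(1-\frac{K\delta}{r}\right)\:.
\label{eq:inexact}
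\end{align}
In particular, $A$ is an $e^k$-approximation of the mode whenever $\delta\leq1/(2K)$.
\end{theorem}
\begin{proof}
With $r=k-\abs{B}$ and the convention $0^0=1$, let $\Phi(B)$ be the least constant such that $r!\,g_B(v)\leq\Phi(B)\norm{v}_1^r$ for all $v\geq0$. Then $\Phi(A)=\det L_A$, and the indicator vector of a mode gives $\Phi(\emptyset)\geq k!\,k^{-k}\,\OPT>0$. For $r\geq1$, homogeneity gives $r!\,g_B(v^*)=r^r\Phi(B)$.

Consider an iteration with $\Phi(B)>0$. Write the solver's vector as $(u,t)$, where $t\geq r/K>\delta$ is the selected coordinate, and let $s=\norm{u}_1=r-t$. By Eqn.~\eqref{eq:split},
\begin{align*}
e^{-\delta}r^r\,\Phi(B)\ \leq\ r!\,g_B(u,t)\ \leq\ s^r\,\Phi(B)+rts^{r-1}\,\Phi(B+i)\:.
\end{align*}
The left side is positive, so $s^{r-1}>0$. On the other hand, $e^{-\delta/r}\geq1-\delta/r$ and the binomial theorem give
\begin{align*}
e^{-\delta}r^r\ \geq\ (r-\delta)^r\ =\ \bigl(s+(t-\delta)\bigr)^r\ \geq\ s^r+r(t-\delta)s^{r-1}\:.
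\end{align*}
Combining the two displays yields $\Phi(B+i)\geq(1-\delta/t)\,\Phi(B)\geq(1-K\delta/r)\,\Phi(B)>0$. Applying this to the $k$ iterations in turn proves Eqn.~\eqref{eq:inexact}.

Now let $\delta\leq1/(2K)$. The factor with $r=1$ is at least $1/2$, and each later factor is at least $1-\frac1{2r}\geq\sqrt{(r-1)/r}$. So the product is at least $1/(2\sqrt{k})$. Stirling's bound $k!\geq\sqrt{2\pi k}\,(k/e)^k$ \cite{robbins1955} then gives $\det L_A\geq\sqrt{\pi/2}\;e^{-k}\,\OPT\geq e^{-k}\,\OPT$.
\end{proof}

The constant $k!/k^k$ at $\delta=0$ is not new. It appears in Nikolov's analysis of his own rounding scheme \cite{nikolov2015}, which also allows an inexact solver. It also results from multiplying the per-iteration losses in \cite{biyik2024} before bounding each of them.

\section{Discussion}\label{sec:discussion}

\textbf{Summary.} We proved the $e^k$ guarantee of maximum coordinate rounding by showing that the maximum of $e^{-\norm{v}_1}g_B(v)$ never decreases as items are selected. A variant of this potential shows that moderate accuracy in each relaxation is enough.

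\textbf{Limitations.} Like the original theorem, our results concern the quality of the output. They use nothing about the numbers $\det L_A$ beyond nonnegativity. The determinantal structure matters for carrying out step~1 efficiently, and we do not analyze the running time of that step.

\textbf{Future directions.} The authors of \cite{biyik2024} suggest a stochastic mirror descent heuristic for step~1. By Theorem~\ref{thm:inexact}, a bound on the time it needs to reach error $1/(2K)$ with high probability would give a guarantee for their entire procedure.

\end{document}
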